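\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ldim}{\operatorname{\underline{dim}}}

\title{How Many Random Features Identify a Predictive State?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the conditional means of $k$ random Fourier features determine the predictive distribution of a stationary process. Wieck-Sosa and Shalizi showed that $2p+1$ features suffice if the predictive states form a compact semialgebraic set of dimension $p$, enter the model analytically, and are distinguishable at a finite horizon. For almost sure identification, we remove all three conditions. For any bounded stationary process and any horizon, finite or infinite, almost every draw of features determines the predictive distribution wherever the law of the feature vector is singular. Hence $k>D$ features suffice, where $D$ is the Hausdorff dimension of the law of the predictive distribution. In analytic models we prove a matching converse: each feature removes exactly one dimension of uncertainty, so almost every draw of $k<D$ features fails. Under the original conditions $D\le p$, and there are models with arbitrarily large $p$ that need only one feature.
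\end{abstract}

\section{Introduction}

Consider a stationary sequence $(X_t)_{t\in\mathbb Z}$ in $\R^d$, with past $\F_t=\sigma(X_{-\infty:t})$ and predictive distribution
\[
P_t=\Law(X_{t+1:t+m+1}\mid\F_t).
\]
\citet{WS} propose to summarize $P_t$ by the vector
\begin{equation}\label{eq:Z}
Z_t=\E[\varphi(X_{t+1:t+m+1})\mid\F_t]\in\R^k,
\end{equation}
where $\varphi$ consists of $k$ random Fourier features \citep{RR}. This vector can be learned by regression and then passed to a conditional density estimator, so one wants $k$ to be as small as possible. Their Theorem~2 shows that, in an analytic model with a $p$-dimensional state space, $k\ge 2p+1$ features separate all states. Their Theorem~3 concludes that $Z_t$ loses no information about the next observation.

That conclusion only requires $P_t$ to be a function of $Z_t$ \emph{almost surely}. We ask when this happens. The answer depends on the stationary law of $P_t$, which can be much smaller than any smooth state space that carries it.

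\subsection{Related Work}

\subsubsection{Identification from Few Measurements}

\paragraph{Analytic Families.} The count $2p+1$ goes back to \citet{Sontag}. It was extended by the finite witness theorem of \citet{Amir}, which is applied to random features in \citet{WS,WSb}, and by \citet{APSS}. Sontag, and \citet[Corollary~2.7]{APSS}, also show that $p+1$ measurements identify a fixed unknown. By Fubini's theorem, $p+1$ is therefore the best previous count for almost sure identification in the models of \citet{WS}. For sets of smooth functions whose differences vanish to finite order, \citet{KR} use a constant multiple of the box dimension.

\paragraph{Linear Measurements and Delay Maps.} For random linear maps and randomly perturbed delay maps, almost sure injectivity is governed by fractal dimension \citep{ABDKR,BGS,BGSb}. Those arguments use transversality in the random parameter. Fourier features lack this property, because a difference of characteristic functions can have zeros of any order.

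\paragraph{Fractal Predictive States.} Predictive distributions with singular laws already occur in finite hidden Markov models \citep{Blackwell}. \citet{JC} study their dimension as a measure of complexity.

\subsubsection{Sources of the Methods}

\paragraph{Singular Measures.} Two transverse families of plane curves cannot both carry the same singular measure \citep{Alberti}. We need a version for curves that are tangent to any finite order. We obtain it by lifting to jet space, where the relevant statement is a special case of the work of \citet{DMMPR} on Carnot groups. We include a proof of that case, which follows their method and that of \citet{DPR}.

\paragraph{Restricted Projections.} Our converse belongs to the projection theory developed by \citet{GGW}, \citet{Zahl} and \citet{JO}. Lemma~\ref{lem:poly} is a form of the local smoothing estimate of \citet{CGY}, which we derive from decoupling by the iteration of \citet{PS}. Passing from integrable projections to slices follows an idea of \citet{MattilaS}; see \citet{GPPP} for other nonlinear slicing theorems.

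\subsection{Our Contributions}

\begin{enumerate}
\item Theorem~\ref{thm:singular} shows that identification can fail only on the absolutely continuous part of the law of $Z_t$. It assumes no state space, no regularity in the past, and no finite horizon. It gives the count $\lfloor D\rfloor+1$ and determines the least number of features to within one (Corollary~\ref{cor:count}).
\item Theorem~\ref{thm:exact} computes, for every analytic model, the dimension of $Z_t$ and of the uncertainty that remains given $Z_t$. Consequently $D$ is the threshold for each individual model covered by \citet{WS} (Corollary~\ref{cor:exact}).
\end{enumerate}

\paragraph{Paper Outline.} Section~\ref{sec:main} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app:prelim} collects the results that we quote. Appendices~\ref{app:main} and~\ref{app:additional} contain the proofs.

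\section{Methods and Main Ideas}\label{sec:main}

\subsection{Probabilistic Sequence Model}

We allow any horizon $m\in\mathbb N_0\cup\{\infty\}$. Our first result needs only a tail condition.

\begin{assumption}\label{as:tail}
Either $m<\infty$ and the characteristic function of $P_t$ is almost surely real analytic, or $m=\infty$ and $X_t$ takes values in a compact set $\mathcal X$.
\end{assumption}

The first case holds whenever $\E e^{c|X_0|}<\infty$ for some $c>0$. Every stationary process satisfies Assumption~\ref{as:tail} after applying $\arctan$ to its coordinates, which does not change $\F_t$. We write $\cP$ for the standard Borel space in which $P_t$ lives: the laws on $\R^{(m+1)d}$ with an exponential moment if $m<\infty$, and the laws on $\mathcal X^{\mathbb N}$ if $m=\infty$. The characteristic function of $P\in\cP$ is $\psi_P$.

In the model of \citet{WS}, $P_t=P_{S_t}$ for a stationary $\F_t$-measurable state $S_t=\tau(S_{t-1},X_t)$ with values in a Borel set $\cS\subset\R^r$. Their Assumption~1 is the conjunction of the next two assumptions.

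\begin{assumption}\label{as:analytic}
We have $m<\infty$ and $P_t=P_{S_t}$. The function $(s,\omega)\mapsto\psi_{P_s}(\omega)$ extends real analytically to $O\times\R^{(m+1)d}$ for an open set $O\supset\cS$.
\end{assumption}

\begin{assumption}\label{as:states}
The set $\cS$ is compact and semialgebraic of dimension $p$, and $s\mapsto P_s$ is injective.
\end{assumption}

Assumption~\ref{as:analytic} implies Assumption~\ref{as:tail}. We use Assumption~\ref{as:states} only to translate statements about $P_t$ into statements about $S_t$.

\subsection{Predictive State Representations}

A feature has a parameter $\vartheta=(\alpha,\omega)$ and is given by
\[
\varphi_\vartheta(x)=\cos\Big(\alpha+\sum_{j=1}^{m+1}\omega_j\cdot x_j\Big).
\]
The phase $\alpha$ is uniform on $(-\pi,\pi)$, and it and the $\omega_j$ are independent. For $m<\infty$ we take $\omega_j\sim N(0,I_d)$, as \citet{WS} do. For $m=\infty$ we take $\omega_j\sim N(0,4^{-j}I_d)$, so that $\omega\in\ell^1$. Draw $\vartheta_1,\dots,\vartheta_k$ independently of each other and of the process, and put
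\[
F_P(\vartheta)=\int\varphi_\vartheta\,dP,\qquad \Phi(P)=(F_P(\vartheta_1),\dots,F_P(\vartheta_k)),\qquad Z_t=\Phi(P_t).
\]
This agrees with \eqref{eq:Z}. Laws and probabilities involving $Z_t$ are always taken with the features held fixed.

\begin{definition}
The features \emph{identify} $P_t$ if $P_t=\Psi(Z_t)$ almost surely for a Borel map $\Psi:\R^k\to\cP$.
\end{definition}

Since $Z_t$ is $\F_t$-measurable, identification is equivalent to
\begin{equation}\label{eq:suff}
\Law(X_{t+1:t+m+1}\mid Z_t)=\Law(X_{t+1:t+m+1}\mid\F_t)\quad\text{almost surely}.
\end{equation}
This contains the conclusion of Theorem~3 of \citet{WS}. For $m=\infty$, it says that $Z_t$ is equivalent to the prediction process of \citet{Knight}. If $s\mapsto P_s$ is injective, it says that $S_t$ is almost surely a Borel function of $Z_t$, so $Z_{t+1}$ is a function of $(Z_t,X_{t+1})$. Identification does not require $\Phi$ to separate states in a set of probability zero, and we do not claim that it does.

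\begin{theorem}\label{thm:singular}
Let Assumption~\ref{as:tail} hold and let $k\ge1$. For almost every draw of $k$ features there is a Borel map $\Psi:\R^k\to\cP$ such that
\[
\PP\big(Z_t\in N,\ \Psi(Z_t)\ne P_t\big)=0
\]
for every Lebesgue-null Borel set $N\subset\R^k$ and every $t$. In particular, for almost every draw, if $\Law(Z_t)$ is singular with respect to Lebesgue measure, then the features identify $P_t$.
\end{theorem}

The criterion involves only the law of the representation itself. The reason behind it is that, on the singular part, the value $F_{P_t}(\vartheta)$ determines every derivative of $F_{P_t}$ at $\vartheta$. Analyticity is used only to recover $F_{P_t}$ from these derivatives.

Some tail condition is necessary. P\'olya's criterion gives two distinct symmetric laws whose characteristic functions agree near zero. Let the sign of $X_t$ select one of them as the law of $X_{t+1}$, and take $m=0$. For every $k$, the vector $Z_t$ is then constant with positive probability over the features.

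To turn Theorem~\ref{thm:singular} into a count, recall the Hausdorff dimension of a measure,
\[
\dim\lambda=\inf\{\dim_HE:\ E\text{ Borel},\ \lambda(E^c)=0\}.
\]
On $\cP$ we use the metrics $\varrho_\ell(P,P')=\sup_{\|\omega\|_1\le\ell}|\psi_P(\omega)-\psi_{P'}(\omega)|$ and take the supremum of the resulting dimensions over $\ell\in\mathbb N$. The result is at most the dimension in total variation distance.

\begin{definition}
The \emph{predictive dimension} at horizon $m$ is $D=\dim\Law(P_t)\in[0,\infty]$.
\end{definition}

\begin{corollary}\label{cor:count}
Under Assumption~\ref{as:tail}, almost every draw of $k>D$ features identifies $P_t$. More precisely, let $k_{\rm id}$ be the least $k\ge1$ for which almost every draw identifies $P_t$, and let $k_{\rm sing}$ be the least $k\ge 1$ for which almost every draw makes $\Law(Z_t)$ singular. Then, with infinite values allowed,
\[
k_{\rm sing}-1\le k_{\rm id}\le k_{\rm sing}\le\lfloor D\rfloor+1.
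\]
\end{corollary}

\subsection{The Exact Number of Features}

Counting dimensions does not give a converse. A Lipschitz map into $\R^k$ can be injective on a set that carries a measure of dimension greater than $k$, as the projection of a Brownian graph onto the time axis shows. In analytic models, random features almost never behave in this way.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{as:analytic} hold. Then $D\le\dim\Law(S_t)$, with equality under Assumption~\ref{as:states}. For every $k\ge1$ and almost every draw of $k$ features,
\begin{align}
\dim\Law(Z_t)&=\min(k,D),\label{eq:dimZ}\\
\operatorname*{ess\,sup}_{z\sim\Law(Z_t)}\ \dim\Law(P_t\mid Z_t=z)&=\max(D-k,0).\label{eq:dimcond}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:exact}
Under Assumptions~\ref{as:analytic} and~\ref{as:states}, we have $D=\dim\Law(S_t)\le p$, and the following hold for almost every draw of the features.
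\begin{enumerate}
\item If $k>D$, then $S_t$ is almost surely a Borel function of $Z_t$, and \eqref{eq:suff} holds.
\item If $k<D$, then $S_t$ is not almost surely a Borel function of $Z_t$, and \eqref{eq:suff} fails.
\end{enumerate}
Thus the least number of features is exactly $\lceil D\rceil$ if $D$ is not an integer, and is $D$ or $D+1$ otherwise.
\end{corollary}

\section{Examples}\label{sec:examples}

\subsection{Processes with Fading Memory}

The next result needs no finite-dimensional model.

\begin{proposition}\label{prop:entropy}
Let $X_t$ be ergodic with finitely many values and entropy rate $h$. Suppose that $\Law(X_{t+1}\mid\F_t)$ has a version under which any two pasts sharing their last $n$ symbols give laws within total variation distance $Ce^{-\kappa n}$, where $\kappa>0$. Then $D\le h/\kappa$ at every horizon $m\le\infty$. Hence any $k>h/\kappa$ features almost surely identify $P_t$.
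\end{proposition}

\subsection{A Seasonal Model}

Fix $p\ge1$ and $0<a<1/2$. Let $X_t\in\{0,1\}$ be a stationary ergodic process with
\[
\PP(X_{t+1}=1\mid\F_t)=\frac{1+U_{t+1}}3,\qquad U_t=(1-a)\sum_{j\ge1}a^{j-1}X_{t-jp}.
\]
The state $S_t=(U_{t+1},\dots,U_{t+p})\in[0,1]^p$ updates recursively. For $m=p-1$, the law $P_s$ is a product of Bernoulli laws with means $(1+s_i)/3$, so Assumptions~\ref{as:analytic} and~\ref{as:states} hold. The support of $S_t$ is a product of $p$ Cantor sets, on which no nonzero polynomial vanishes. Every semialgebraic set that carries $S_t$ therefore has dimension $p$, and the earlier counts are $2p+1$ and $p+1$.

The last $np$ symbols place $S_t$ in a cube of side $a^n$, and distinct cubes are at least $(1-2a)a^{n-1}$ apart. The Shannon--McMillan--Breiman theorem gives
\[
D=\frac{ph}{\log(1/a)}\le\frac{p\log2}{\log(1/a)}.
\]
If $a<2^{-p}$, one feature identifies all $p$ coordinates of the state.

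\subsection{The Case $k=D$}

Let $U_t$ be iid with law $\lambda$ on $[-1,1]^r$. Let $X_t=(U_t,B_t)$, where, given $\F_t$ and $U_{t+1}$, the variable $B_{t+1}$ equals $\pm i$ with probability $(1\pm U_{t,i})/(2r)$ for $i=1,\dots,r$. Take $m=0$ and $S_t=U_t$. Then $s\mapsto P_s$ is affine and injective, so $s\mapsto\Phi(P_s)$ is affine.

If $\lambda$ is uniform on $[-1,1]^p$, the determinant of this map for $k=p$ is a nonzero analytic function of the feature parameters, so $p$ features suffice. If $\lambda$ is uniform on the unit sphere of $\R^{p+1}$, every affine map into $\R^p$ is invariant under a reflection that preserves $\lambda$, so $p$ features never suffice. Both models have $D=p$ and $k_{\rm sing}=p+1$. The gaps of one in Corollaries~\ref{cor:count} and~\ref{cor:exact} therefore cannot be closed in terms of these quantities.

\section{Conclusion and Future Work}\label{sec:conclusion}

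Random features identify the predictive distribution as soon as their law is singular, and in analytic models the threshold is the predictive dimension. Two questions remain. We do not know whether the converse in Theorem~\ref{thm:exact} holds under Assumption~\ref{as:tail} alone. Also, we give no modulus of continuity for $\Psi$, which would be needed to obtain estimation rates in terms of $D$.

\appendix

\section{Preliminaries}\label{app:prelim}

We write $\|\lambda\|$ for the total variation of a measure and $|E|$ for Lebesgue measure. Conditional laws are chosen jointly Borel in all parameters, as is possible on standard Borel spaces. The properties of measures used below (being a point mass, absolute continuity, bounds on dimension) are Borel, since they can be expressed through the masses of countably many sets. We may therefore exchange ``almost every'' quantifiers by Fubini's theorem.

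\paragraph{Jet Space.} For $n\ge0$, let $\G=\R^{n+2}$ have coordinates $(x,y)=(x,y_0,\dots,y_n)$ and product
\[
(x,y)(x',y')=(x+x',\,e^{x'\mathsf S}y+y'),\qquad \mathsf Sy=(y_1,\dots,y_n,0).
\]
This is a stratified group with dilations $\delta_\rho(x,y)=(\rho x,\rho^{n+1}y_0,\dots,\rho y_n)$. Lebesgue measure is invariant under translations and inversion. The vector fields
\[
V_1=\partial_x+y_1\partial_{y_0}+\dots+y_n\partial_{y_{n-1}},\qquad V_2=\partial_{y_n}
\]
are left invariant, divergence free and homogeneous of degree one, and they generate the Lie algebra. Convolution is $(f*K)(z)=\int f(z')K(z'^{-1}z)\,dz'$.

\begin{lemma}[\citealp{Folland}, Sections 1--2; \citealp{FS}, Chapter 6]\label{lem:folland}
There are $w>1$ and $K_1,K_2\in L^w_{\rm loc}(\G)$ such that, for all $f\in C_c^\infty(\G)$, $i,j\in\{1,2\}$ and $v>0$,
\[
f=\sum_{i}(V_if)*K_i,\qquad \big|\{|(V_jf)*K_i|>v\}\big|\le C\|f\|_1/v.
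\]
\end{lemma}

The $K_i$ are right-invariant first derivatives of the fundamental solution of $V_1^2+V_2^2$, and the inequality is the weak type $(1,1)$ bound for singular integrals. For $n=0$ this is the classical case of $\R^2$.

\paragraph{Dimension.} Put $\ldim\lambda=\inf\{\dim_HE:\lambda(E)>0\}$, and let $\mathcal D_j$ be the dyadic cubes of side $2^{-j}$.

\begin{lemma}\label{lem:dim}
Let $\lambda$ be a finite Borel measure on $\R^r$ and let $\gamma>0$.
\begin{enumerate}
\item If $\dim\lambda>\gamma$, some nonzero restriction of $\lambda$ has $\ldim>\gamma$. If $\ldim\lambda>\gamma$, then $\lambda$ is a countable sum of restrictions $\lambda_i$ to disjoint Borel sets, with $\lambda_i(B(s,\delta))\le C_i\delta^\gamma$ for all balls.
\item If $\sum_{j\ge0}2^{j\gamma(u-1)}\sum_{Q\in\mathcal D_j}\lambda(Q)^u<\infty$ for some $u>1$, then $\ldim\lambda\ge\gamma$.
\item If $E\subset\R^r$ has $\dim_HE\le\gamma$, $g:E\to\R^k$ is locally Lipschitz, and $k\le\gamma$, then $\dim_Hg^{-1}(z)\le\gamma-k$ for Lebesgue-almost every $z$.
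\end{enumerate}
\end{lemma}

Part 1 holds because $\dim\lambda$ and $\ldim\lambda$ are the essential supremum and infimum of the lower local dimension \citep[Section 10.1]{Falconer}. Part 2 is H\"older's inequality applied to dyadic covers. Part 3 follows from \citet[Theorem 7.7]{Mattila}.

\begin{lemma}[Decoupling; \citealp{BDG}]\label{lem:dec}
Let $j\ge1$, $b\ge j(j+1)$ and $B,\epsilon>0$. Let $K$ be a power of two, and divide $[0,1]$ into $K$ equal intervals $I$. Suppose that each $f_I$ is a Schwartz function on $\R^j$ with Fourier support within distance $BK^{-j}$ of $\{(x,\dots,x^j):x\in I\}$. Then
\[
\Big\|\sum_If_I\Big\|_b^b\le C_{j,b,B,\epsilon}\,K^{b-1-j(j+1)/2+\epsilon}\sum_I\|f_I\|_b^b.
\]
\end{lemma}

For $b=j(j+1)$ this follows from \citet[Theorem 1.2 and Lemma 3.6]{GLYZ} and H\"older's inequality. Larger $b$ follow by the usual interpolation with the trivial bound in $L^\infty$.

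\section{Proofs of Main Results}\label{app:main}

For a measure $\lambda$ on predictive distributions or states, $\lambda_\vartheta$ denotes its image under the feature with parameter $\vartheta$. We write $\lambda^{\vartheta,y}$ for the conditional law given that this feature equals $y$.

\subsection{Proof of Theorem~\ref{thm:singular}}

There are four steps. The first two concern arbitrary smooth curves.

\paragraph{Step 1.} We prove the following statement.

\emph{Let $\lambda_1,\lambda_2$ be finite measures on $\G$, and let $c_1<c_2$ be bounded Borel functions. If the distributions $V_1\lambda_i+V_2(c_i\lambda_i)$, $i=1,2$, are finite signed measures, then $\lambda_1\wedge\lambda_2$ is absolutely continuous.}

Suppose not, and fix $\epsilon\in(0,1)$. Constants $C$ in this step depend only on $n$. Let $\Lambda=\lambda_1+\lambda_2$, and let $A$ be the $2\times2$ matrix function with rows $\frac{d\lambda_i}{d\Lambda}(1,c_i)$. It is invertible on a Lebesgue-null set of positive $\Lambda$-measure. Since $GL_2(\R)$ is separable, there are a compact null set $E$ with $\Lambda(E)>0$ and a constant matrix $A_0$ such that $|A_0A-\mathrm{Id}|\le\epsilon$ on $E$. Put $\lambda=\Lambda|_E$ and $\sigma=\mathrm{Id}\,\lambda-A_0A\Lambda$. Then $|\sigma|(E)\le\epsilon\|\lambda\|$, and
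\begin{equation}\label{eq:pde}
V_i\lambda=\sum_jV_j\sigma_{ij}+\eta_i,\qquad i=1,2,
\end{equation}
for finite signed measures $\eta_i$.

\paragraph{Step 1.1.} We localize and rescale. Fix a nonzero $\chi\in C_c^\infty(\G)$ with $0\le\chi\le1$ and support $B$. Let $E_\rho$ be the union of those sets $z\delta_\rho B$, $z\in\G$, that meet $E$. As $\rho\to0$, the set $E_\rho$ eventually lies in any given neighborhood of $E$. For small $\rho$, the measure $\Lambda'=\lambda+\epsilon^{-1}|\sigma|+\rho|\eta|$ therefore satisfies $\Lambda'(E_\rho)\le3\|\lambda\|$.

Write $T_z(z')=\delta_{1/\rho}(z^{-1}z')$. Fubini's theorem gives
\[
\int_{\{z:\,z\delta_\rho B\cap E\ne\emptyset\}}\Lambda'(z\delta_\rho B)\,dz\le3|\delta_\rho B|\,\|\lambda\|,
\qquad
\iint\chi\circ T_z\,d\lambda\,dz=\frac{\int\chi}{|B|}\,|\delta_\rho B|\,\|\lambda\|.
\]
Hence there is a $z$ with $M:=\int\chi\circ T_z\,d\lambda>0$ and $\Lambda'(z\delta_\rho B)\le CM$.

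Push all measures forward by $T_z$. Equation \eqref{eq:pde} persists, with $\eta$ multiplied by $\rho$. Now multiply by $\chi/M$. By the product rule, \eqref{eq:pde} holds for
\[
\lambda'=\frac{\chi\lambda}M,\qquad\sigma'=\frac{\chi\sigma}M,\qquad
\eta_i'=\frac1M\Big(\rho\chi\eta_i+(V_i\chi)\lambda-\sum_j(V_j\chi)\sigma_{ij}\Big).
\]
These measures are supported in $B$, the support of $\lambda'$ is Lebesgue-null, and
\begin{equation}\label{eq:sizes}
\|\lambda'\|=1,\qquad\|\sigma'\|\le C\epsilon,\qquad\|\eta'\|\le C.
\end{equation}

\paragraph{Step 1.2.} We derive a contradiction. Convolve on the left with a smooth probability density supported close to the identity. This averages left translates, so it preserves \eqref{eq:pde} and \eqref{eq:sizes}. We may thus assume that $\lambda',\sigma',\eta'$ are smooth functions supported in a fixed compact set $B'$, and that $|\operatorname{supp}\lambda'|\le\epsilon$. By Lemma~\ref{lem:folland},
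\[
\lambda'=g_1+g_2,\qquad g_1=\sum_{i,j}(V_j\sigma'_{ij})*K_i,\qquad g_2=\sum_i\eta_i'*K_i.
\]
Fix $\chi'\in C_c^\infty(\G)$ equal to one on $B'$. The functions $z\mapsto\int\chi'(zz')K_i(z')\,dz'$ are smooth, so integration by parts gives $|\int\chi'g_1|\le C\epsilon$. Minkowski's inequality gives $\|\chi'g_2\|_w\le C$.

Off the support of $\lambda'$ we have $g_2=-g_1$. The weak type bound then gives $|\{|g_2|>\sqrt\epsilon\}|\le C\sqrt\epsilon$. Using H\"older's inequality on this set, we obtain
\[
1=\int\chi'\lambda'\le C\epsilon+C\sqrt\epsilon+C\epsilon^{(1-1/w)/2}.
\]
This is false for small $\epsilon$, which proves the statement.

\paragraph{Step 2.} Next, we show that singular values determine derivatives.

\emph{Let $f$ be a random element of $C^\infty(\R)$, and let $x$ be independent of $f$ and uniform on a bounded open interval $I$. Let $N\subset\R^2$ be a Lebesgue-null Borel set. On the event $\{(x,f(x))\in N\}$, every $f^{(n)}(x)$ is almost surely a Borel function of $(x,f(x))$.}

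Let $J=(x,f(x),\dots,f^{(n)}(x))\in\G$. By induction on $n$, it is enough to show that $\Law(f^{(n+1)}(x)\mid J)$ is almost surely a point mass on $\{J\in N\times\R^n\}$. Suppose it is not. Then there is a rational $c$ such that, with positive probability, $J\in N\times\R^n$ and both $\{f^{(n+1)}(x)<c\}$ and $\{f^{(n+1)}(x)>c\}$ have positive probability given $J$.

By continuity, the first event is a countable union of events $\{x\in I_1,f\in\mathcal A_1\}$. Here $I_1\subset I$ is a compact interval with rational endpoints, and $\mathcal A_1=\{f:-M\le f^{(n+1)}<c\text{ on }I_1\}$ for an integer $M$. The second event is a similar union, with $\mathcal A_2=\{f:c<f^{(n+1)}\le M\text{ on }I_2\}$. We can therefore choose one event of each kind so that the measures
\[
\lambda_i(\cdot)=\PP(J\in\cdot,\ x\in I_i,\ f\in\mathcal A_i)
\]
satisfy $(\lambda_1\wedge\lambda_2)(N\times\R^n)>0$.

Let $c_i(J)$ be the conditional mean of $f^{(n+1)}(x)$ given $J$ and the $i$th event. Choose bounded versions with $c_1<c<c_2$. For $g\in C_c^\infty(\G)$, the chain rule gives
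\[
\int(V_1g+c_iV_2g)\,d\lambda_i=\frac1{|I|}\,\E\Big[\mathbf 1_{\mathcal A_i}(f)\int_{I_i}\frac d{dx}\,g\big(x,f(x),\dots,f^{(n)}(x)\big)\,dx\Big].
\]
The right side is at most $2\|g\|_\infty/|I|$ in absolute value. Step~1 now shows that $\lambda_1\wedge\lambda_2$ is absolutely continuous, a contradiction.

\paragraph{Step 3.} We treat one feature.

\emph{Let $\lambda$ be any probability measure on $\cP$. For almost every $\vartheta$, the law $\lambda^{\vartheta,y}$ is a point mass for almost every $y$ with respect to the singular part of $\lambda_\vartheta$.}

Features are periodic in $\alpha$, so we may give $\alpha$ a standard normal law. The law $\Pi$ of $\vartheta$ is then a product of nondegenerate normal laws. Translation by a vector with finitely many nonzero coordinates preserves its null sets. Let $\Theta_0$ be a countable set of such vectors that is dense in the parameter space, which is $\R\times\R^{(m+1)d}$ or $\R\times\ell^1$. Each $F_P$ is continuous on this space, is analytic along lines, and determines $P$.

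The Borel set
\[
\mathcal N=\{(\vartheta,y):\ 2^j\lambda_\vartheta([y-2^{-j},y+2^{-j}])\to\infty\text{ as }j\to\infty\}
\]
has Lebesgue-null sections $\mathcal N_\vartheta$, and $\mathcal N_\vartheta$ carries the singular part of $\lambda_\vartheta$. Fix $v\in\Theta_0$ and $n\ge1$. Let $\mathcal B$ be the set of $\vartheta$ for which $P\mapsto\partial_v^nF_P(\vartheta)$ fails to be $\lambda^{\vartheta,y}$-almost surely constant for a set of $y\in\mathcal N_\vartheta$ of positive $\lambda_\vartheta$-measure.

For any $\vartheta$, apply Step~2 with $P\sim\lambda$, $f(x)=F_P(\vartheta+xv)$ and $N=\{(x,y):(\vartheta+xv,y)\in\mathcal N\}$. It shows that $\vartheta+xv\notin\mathcal B$ for almost every $x$. By Fubini's theorem, $\Pi(\mathcal B-xv)=0$ for some $x$, and so $\Pi(\mathcal B)=0$.

Discard these null sets for all $v$ and $n$. For each remaining $\vartheta$ and $\lambda_\vartheta$-almost every $y\in\mathcal N_\vartheta$, all the numbers $\partial_v^nF_P(\vartheta)$, $n\ge0$, $v\in\Theta_0$, are constant under $\lambda^{\vartheta,y}$. By analyticity they determine $F_P$ on the dense set $\vartheta+\Theta_0$, and hence they determine $P$.

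\paragraph{Step 4.} Finally, we add features one at a time. Let $\zeta_j$ be the law of the first $j$ coordinates of $Z_t$. Let $\mu_j^z$ be the law of $P_t$ given that these coordinates equal $z$, and let $U_j\subset\R^j$ be the set on which $\mu_j^z$ is not a point mass. We claim that, for almost every draw, $\zeta_j|_{U_j}$ is absolutely continuous. For $j=1$ this is Step~3.

Fix $\vartheta_1,\dots,\vartheta_j$ for which the claim holds. By Fubini's theorem, for almost every $\vartheta_{j+1}$, the conclusion of Step~3 holds for $\lambda=\mu_j^z$ and $\zeta_j$-almost every $z$. For a null Borel set $N\subset\R^{j+1}$,
\[
\zeta_{j+1}(N\cap U_{j+1})=\int(\mu_j^z)_{\vartheta_{j+1}}\{y:(z,y)\in N\cap U_{j+1}\}\,d\zeta_j(z).
\]
The integrand vanishes almost everywhere outside $U_j$, because conditioning a point mass leaves it unchanged. For $\zeta_j$-almost every $z\in U_j$, the section $N_z$ is null by the induction hypothesis, so the integrand vanishes by Step~3. This proves the claim.

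For $z\notin U_k$, let $\Psi(z)$ be the point that carries $\mu_k^z$, and let $\Psi$ be constant on $U_k$. Then $\PP(Z_t\in N,\Psi(Z_t)\neq P_t)\le\zeta_k(N\cap U_k)=0$ for every null set $N$. By stationarity, the same $\Psi$ works for all $t$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Put $q=(m+1)d+1$ and $F_s=F_{P_s}$. By Assumption~\ref{as:analytic}, $F_s(\vartheta)$ extends analytically to $O\times\R^q$. On compact sets, each of its $\vartheta$-derivatives is Lipschitz in $s$. In particular, $s\mapsto P_s$ is locally Lipschitz for each $\varrho_\ell$, so $D\le\dim\Law(S_t)$. The feature parameters have a density, so it suffices to consider Lebesgue-almost every parameter. The proof has five steps.

\paragraph{Step 1.} We first choose good coordinates. Call a compact set $A\subset O$ \emph{regular} if, for every compact cube $W\subset\R^q$, there are $\nu\ge1$ and $c>0$ such that
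\begin{equation}\label{eq:regular}
\max_{|\beta|\le\nu}|\partial^\beta(F_s-F_{s'})(\vartheta)|\ge c|s-s'|\qquad(s,s'\in A,\ \vartheta\in W).
\end{equation}

\begin{lemma}\label{lem:regular}
Every embedded analytic submanifold $\mathcal M\subset O$ contains countably many regular sets $A_i$ with $\{F_s:s\in\mathcal M\}=\bigcup_i\{F_s:s\in A_i\}$.
\end{lemma}

\begin{proof}
We use induction on $\dim\mathcal M$, and may assume that $\mathcal M$ is a connected chart domain. Let $j$ be the maximum, over points of $\mathcal M$, of the dimension spanned by the differentials of the functions $s\mapsto F_s(\vartheta)$, $\vartheta\in\R^q$. If $j=0$, then $F_s$ does not depend on $s\in\mathcal M$, and one point suffices. Otherwise, choose $j$ of these functions and a $j\times j$ minor $\Delta\not\equiv0$ of their Jacobian.

Each zero of $\Delta$ has finite order, so it lies in one of the countably many analytic hypersurfaces $\{\partial^\beta\Delta=0,\ \partial_i\partial^\beta\Delta\ne0\}$. The induction hypothesis covers these.

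Near a point with $\Delta\ne0$, complete the $j$ functions to coordinates on a box. By maximality of $j$, $F_s$ depends only on the first $j$ coordinates. Fixing the others gives a submanifold $\mathcal M'$ that yields the same functions $F_s$ as the box. On $\mathcal M'$, the map $s\mapsto F_s$ is injective, and its derivative along any nonzero tangent vector is a nonzero function of $\vartheta$.

It remains to show that every compact $A\subset\mathcal M'$ is regular. If not, then for some $W$ there are $s_n\ne s_n'$ in $A$ and $\vartheta_n\in W$ that violate \eqref{eq:regular} with $\nu=n$ and $c=1/n$. Pass to a subsequence along which $s_n\to s$, $s_n'\to s'$, $\vartheta_n\to\vartheta$ and $(s_n-s_n')/|s_n-s_n'|\to v$. If $s\ne s'$, then $F_s-F_{s'}$ vanishes to infinite order at $\vartheta$. If $s=s'$, then $v$ is tangent to $\mathcal M'$, and the derivative of $F_s$ along $v$ vanishes to infinite order at $\vartheta$. Neither is possible for a nonzero analytic function.
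\end{proof}

On a regular set, the functions $(F_s-F_{s'})/|s-s'|$ are bounded in $C^{\nu+1}(W)$ and bounded away from zero in $C^\nu(W)$. By the Arzel\`a--Ascoli theorem, their suprema on $W$ are bounded away from zero. Since $\varrho_\ell$ is the supremum of $|F_s-F_{s'}|$ over $\{\|\omega\|_1\le\ell\}$, it is comparable to $|s-s'|$ on each regular set.

Apply Lemma~\ref{lem:regular} to $O$. Let $\tilde S$ be the point with $F_{\tilde S}=F_{S_t}$ in the first $A_i$ that contains such a point, and put $\mu=\Law(\tilde S)$. Then $\tilde S$ and $P_t$ are Borel functions of each other, and the correspondence is bi-Lipschitz on countably many pieces. So $D=\dim\mu$, and we may replace $P_t$ by $\tilde S$ in \eqref{eq:dimcond}.

Under Assumption~\ref{as:states}, $\cS$ is a finite union of analytic submanifolds \citep[Section 2.9]{BCR}. Apply Lemma~\ref{lem:regular} to these instead. Injectivity gives $\tilde S=S_t$, so $D=\dim\Law(S_t)$.

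\paragraph{Step 2.} Next, we prove an estimate for polynomials. Let $\chi$ be an even Schwartz function on $\R$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Write $\chi_R(y)=R\chi(Ry)$ and $\phi_R=\chi_R-\chi_{R/2}$. We identify $a\in\R^{n+1}$ with the polynomial $a(x)=\sum_{i=0}^na_ix^i$.

\begin{lemma}\label{lem:poly}
Let $n\ge1$, $b=n(n+1)$, $u=b/(b-1)$, $B>0$ and $\epsilon\in(0,1)$. Let $R\ge1$, and let $\eta$ be a finite measure on $\{|a|\le B\}$ that gives mass at most $M$ to each ball of radius $1/R$. If $\eta_x$ is its image under $a\mapsto a(x)$, then
\[
\|\phi_R*\eta_x\|_{L^u([0,1]\times\R)}\le C_{n,B,\epsilon}\,(R^{1+\epsilon}M)^{1/b}\|\eta\|^{1/u}.
\]
\end{lemma}

\begin{proof}
Take a Schwartz function $\Xi$ with $|\Xi|\ge1$ on $\{|a|\le B\}$ and Fourier support in the unit ball. For $g\in C_c^\infty((0,1)\times\R)$ and an interval $I\subset[0,1]$, put
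\[
g_x=\phi_R*g(x,\cdot),\qquad G_I(a)=\Xi(a)\int_Ig_x(a(x))\,dx,\qquad G=G_{[0,1]}.
\]
The Fourier support of $G$ lies in a ball of radius $CR$. Hence $|G|^b$ is bounded by a constant times its convolution with a rapidly decaying bump at scale $1/R$, and $\int|G|^b\,d\eta\le CR^{n+1}M\|G\|_b^b$. By duality and H\"older's inequality, it suffices to prove
\begin{equation}\label{eq:smoothing}
\|G\|_b^b\le CR^{\epsilon-n}\|g\|_b^b.
\end{equation}

Let $L\ge2nb/\epsilon$ be a fixed multiple of $n!$, and let $K$ be the power of two with $K\le R^{1/L}<2K$. Split $g_x$ into $O(K^n)$ pieces by a smooth partition of unity in frequency. Each piece has $L^b$ norm at most $C\|g(x,\cdot)\|_b$ and frequencies $\xi$ with $|\xi/\xi_0-1|\le CK^{-n}$, where $|\xi_0|\asymp R$. At the cost of a factor $CK^{nb}$ in \eqref{eq:smoothing}, we may treat a single piece. The Fourier support of $G_I$ is then within distance one of
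\[
\{\xi\,(1,x,\dots,x^n):\ x\in I,\ |\xi/\xi_0-1|\le CK^{-n}\}.
\]

For $l=1,\dots,L$, let $j=j_l=\min(n,\lfloor L/l\rfloor)$. Consider an interval $I$ with left endpoint $x_I$ and length $K^{1-l}$, and its $K$ subintervals $I'$ of length $K^{-l}$. Define a linear surjection $T:\R^{n+1}\to\R^j$ by
\[
T(1,x,\dots,x^n)=\xi_0^{-1}(\bar x,\dots,\bar x^j),\qquad\bar x=(x-x_I)/|I|.
\]
Since $lj\le L$, we have $\|T\|\le CR^{-1}K^{(l-1)j}\le CK^{-j}$. For each $a$, the functions $v\mapsto G_{I'}(a+T^\top v)$ therefore satisfy the hypothesis of Lemma~\ref{lem:dec}. Applying that lemma and integrating over $a\in\ker T$ gives
\[
\|G_I\|_b^b\le CK^{b-1-j_l(j_l+1)/2+\epsilon/2}\sum_{I'}\|G_{I'}\|_b^b.
\]
We iterate this over $l$, using
\[
\sum_{l=1}^L\frac{j_l(j_l+1)}2=\sum_{i=1}^ni\cdot\#\{l:j_l\ge i\}=nL.
\]
On the final intervals, of length $K^{-L}$, H\"older's inequality and integration first in $a_0$ give
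\[
\|G_I\|_b^b\le CK^{-L(b-1)}\int_I\|g(x,\cdot)\|_b^b\,dx.
\]
Altogether $\|G\|_b^b\le CK^{nb+L(\epsilon/2-n)}\|g\|_b^b$. Since $nb\le L\epsilon/2$ and $K^L\asymp R$, this proves \eqref{eq:smoothing}.
\end{proof}

\paragraph{Step 3.} We transfer this estimate to the features. Fix a regular set $A$, a compact cube $W$, and numbers $\gamma>0$ and $\epsilon\in(0,1)$. Let $s_0\in A$ and $\rho>0$. Let $\lambda$ be a measure on $A\cap B(s_0,\rho)$ with $\lambda(B(s,\delta))\le\delta^\gamma$ for all balls, so that $\|\lambda\|\le\rho^\gamma$. Put $f_s=(F_s-F_{s_0})/\rho$, and let $\tilde\lambda_\vartheta$ be the image of $\lambda$ under $s\mapsto f_s(\vartheta)$. We claim that
\begin{equation}\label{eq:key}
\|\phi_R*\tilde\lambda_\vartheta\|_{L^u(W\times\R)}\le C(\rho^\gamma R^{1-\gamma+\epsilon})^{1/b}\|\lambda\|^{1/u}\qquad(R\ge1),
\end{equation}
where $C$ and the conjugate exponents $b,u\in(1,\infty)$ do not depend on $\lambda$, $s_0$, $\rho$ or $R$.

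Take $\nu$ from \eqref{eq:regular} for the cube $W+[-1,1]^q$. On this cube, each derivative of $f_s$ is bounded uniformly in $s\in A\cap B(s_0,\rho)$, $s_0$ and $\rho$. Put $\sigma=R^{-\epsilon/(2\gamma\nu)}$, and fix an integer $H\ge\nu$ with $(H+1)\epsilon/(2\gamma\nu)\ge2+\gamma$. Consider the curve
\[
\Gamma(x)=\big(x,x^{H+1},\dots,x^{(H+1)^{q-1}}\big),\qquad x\in[0,1].
\]
For $\vartheta\in W-[0,1]^q$, define polynomials of degree at most $n=H(H+1)^{q-1}$ by
\[
a_s(x)=\sum_{|\beta|\le H}\frac{\partial^\beta f_s(\vartheta)}{\beta!}\,\sigma^{|\beta|}\,\Gamma(x)^\beta.
\]
Distinct multi-indices $\beta$ give distinct powers of $x$, by uniqueness of expansions in base $H+1$. Thus $|a_s|\le C$, and \eqref{eq:regular} gives $|a_s-a_{s'}|\ge c'\sigma^\nu|s-s'|/\rho$. The image $\eta$ of $\lambda$ under $s\mapsto a_s$ therefore gives each ball of radius $1/R$ mass at most
\[
C(\rho\sigma^{-\nu}/R)^\gamma=C\rho^\gamma R^{-\gamma+\epsilon/2}.
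\]
Lemma~\ref{lem:poly}, with $\epsilon/2$, bounds $\|\phi_R*\eta_x\|_{L^u([0,1]\times\R)}$ by the right side of \eqref{eq:key}.

By Taylor's theorem, $|f_s(\vartheta+\sigma\Gamma(x))-a_s(x)|\le C\sigma^{H+1}\le CR^{-2-\gamma}$. Since $\|\phi_R'\|_u\le CR^2$,
\[
\|\phi_R*(\tilde\lambda_{\vartheta+\sigma\Gamma(x)}-\eta_x)\|_{L^u(\R)}\le CR^{-\gamma}\|\lambda\|\le C(\rho^\gamma R^{-\gamma})^{1/b}\|\lambda\|^{1/u}.
\]
So $\|\phi_R*\tilde\lambda_{\vartheta+\sigma\Gamma(x)}\|_{L^u([0,1]\times\R)}$ is also bounded by the right side of \eqref{eq:key}. Raise this to the power $u$ and integrate over $\vartheta\in W-[0,1]^q$. For each $x$, the points $\vartheta+\sigma\Gamma(x)$ cover $W$. This proves \eqref{eq:key}.

\paragraph{Step 4.} We now determine the effect of one feature.

\emph{Let $\lambda$ be a probability measure carried by countably many regular sets, with $\ldim\lambda\ge\gamma_0>0$. The following hold for almost every $\vartheta$. If $\gamma_0\le1$, then $\ldim\lambda_\vartheta\ge\gamma_0$. If $\gamma_0>1$, then $\lambda_\vartheta$ is absolutely continuous, and $\ldim\lambda^{\vartheta,y}\ge\gamma_0-1$ for $\lambda_\vartheta$-almost every $y$.}

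Fix a cube $W$ and $0<\gamma<\gamma_0$. By Lemma~\ref{lem:dim}(1), $\lambda$ is carried by countably many disjoint sets $E$, each inside a regular set, such that Step~3 applies to a constant multiple of $\lambda|_E$. Constants below may depend on $E$. Young's inequality shows that \eqref{eq:key} with $R=1$ also holds with $\chi$ in place of $\phi_1$. We use the identity $\chi_{2^j}=\chi+\sum_{i=1}^j\phi_{2^i}$.

\paragraph{Step 4.1.} Suppose $\gamma_0\le1$. Apply Step~3 to $\lambda|_E$ with a fixed large $\rho$. Summing gives
\[
\|\chi_R*\tilde\lambda_\vartheta\|_{L^u(W\times\R)}^u\le CR^{(1-\gamma+\epsilon)(u-1)},\qquad R=2^j.
\]
Take a Schwartz function $\zeta\ge\mathbf 1_{[-1,1]}$ with Fourier support in $[-1,1]$. Then $\zeta_R=\zeta_R*\chi_R$, and $\zeta_R*\tilde\lambda_\vartheta\ge R\tilde\lambda_\vartheta(I)$ on each $I\in\mathcal D_j$. Therefore
\[
\int_W\sum_{I\in\mathcal D_j}\tilde\lambda_\vartheta(I)^u\,d\vartheta\le C2^{-j(\gamma-\epsilon)(u-1)}.
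\]
By Lemma~\ref{lem:dim}(2), $\ldim\tilde\lambda_\vartheta\ge\gamma-2\epsilon$ for almost every $\vartheta\in W$. Summing over $E$ and letting $\gamma\uparrow\gamma_0$ and $\epsilon\downarrow0$ along sequences proves the first assertion.

\paragraph{Step 4.2.} Suppose $\gamma_0>1$, and take $\gamma>1+\epsilon$. The bounds \eqref{eq:key} are now summable over $R=2^i$, so $\tilde\lambda_\vartheta$ has a density in $L^u(W\times\R)$. Apply this to $\lambda|_{E\cap Q}$ for $Q\in\mathcal D_j$, with $\rho=\sqrt r\,2^{-j}$. Undoing the division by $\rho$ multiplies the $u$th power of the norm by $\rho^{1-u}$. Since $u/b=u-1$, the density $g_{Q,\vartheta}$ of $(\lambda|_{E\cap Q})_\vartheta$ satisfies
\begin{equation}\label{eq:cubes}
\int_W\int_\R g_{Q,\vartheta}(y)^u\,dy\,d\vartheta\le C2^{-j(\gamma-1)(u-1)}\lambda(E\cap Q).
\end{equation}
In particular, $\lambda_\vartheta$ has a density $g_\vartheta$ for almost every $\vartheta\in W$. For $\lambda_\vartheta$-almost every $y$, we have $0<g_\vartheta(y)<\infty$ and $\lambda^{\vartheta,y}(E\cap Q)=g_{Q,\vartheta}(y)/g_\vartheta(y)$ for all dyadic $Q$.

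Let $0<\gamma'<\gamma-1$. Multiply \eqref{eq:cubes} by $2^{j\gamma'(u-1)}$ and sum over $Q$ and $j$. It follows that
\[
\sum_{j\ge0}2^{j\gamma'(u-1)}\sum_{Q\in\mathcal D_j}\lambda^{\vartheta,y}(E\cap Q)^u<\infty
\]
for almost every $\vartheta\in W$ and $\lambda_\vartheta$-almost every $y$. Lemma~\ref{lem:dim}(2), applied for each $E$, gives $\ldim\lambda^{\vartheta,y}\ge\gamma'$. Letting $\gamma\uparrow\gamma_0$ and $\gamma'\uparrow\gamma_0-1$ proves the second assertion.

\paragraph{Step 5.} Finally, we prove \eqref{eq:dimZ} and \eqref{eq:dimcond}. We regard $\Phi$ as a locally Lipschitz map on $O$.

\paragraph{Step 5.1.} We start with the lower bounds, which are trivial if $D=0$. Let $\gamma\in(0,D)$ be a noninteger. By Lemma~\ref{lem:dim}(1), there is a set $E$ with $\mu(E)>0$ such that $\lambda=\mu(\cdot\mid E)$ has $\ldim\lambda\ge\gamma$.

For each integer $j<\gamma$ and almost every $(\vartheta_1,\dots,\vartheta_j)$, we claim that the first $j$ features have an absolutely continuous law under $\lambda$, and that almost all conditional laws given these features have $\ldim\ge\gamma-j$. This is trivial for $j=0$. If it holds for $j$ and $j+1<\gamma$, apply Step~4 with $\gamma_0=\gamma-j>1$ to each conditional law. Fubini's theorem then gives the claim for $j+1$.

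Suppose $k<D$, and take $\gamma>k$. The image of $\lambda$ under $\Phi$ is absolutely continuous and is bounded by a multiple of $\Law(Z_t)$, so $\dim\Law(Z_t)=k$. The conditional laws of $\lambda$ given $\Phi=z$ are the normalized restrictions to $E$ of those of $\mu$. Hence $\dim\Law(\tilde S\mid Z_t=z)\ge\gamma-k$ for a set of $z$ of positive probability.

Suppose $k\ge D$, and put $j=\lfloor\gamma\rfloor<k$. By Step~4, under $\lambda$ the conditional law of feature $j+1$ given the first $j$ has $\ldim\ge\gamma-j$. By Lemma~\ref{lem:dim}(3), a set in $\R^{j+1}$ of dimension less than $\gamma$ has sections of dimension less than $\gamma-j$ over almost every point of $\R^j$. The first $j+1$ features therefore avoid it $\lambda$-almost surely. Projections do not increase dimension, so $\dim\Law(Z_t)\ge\gamma$.

In both cases, let $\gamma\uparrow D$ along a sequence.

\paragraph{Step 5.2.} For the upper bounds, $\dim\Law(Z_t)\le\min(k,D)$ because $\Phi$ is locally Lipschitz. If $k>D$, this law is singular, and Theorem~\ref{thm:singular} makes the conditional laws point masses. If $k\le D$, choose a set $E_0$ of dimension $D$ that carries $\mu$. By Lemma~\ref{lem:dim}(3), $\dim_H(E_0\cap\Phi^{-1}(z))\le D-k$ for all $z$ outside a Lebesgue-null set $N$. For $\Law(Z_t)$-almost every $z\in N$, the conditional law is a point mass by Theorem~\ref{thm:singular}. This proves the upper bound in \eqref{eq:dimcond}. \qed

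\section{Proofs of Additional Results}\label{app:additional}

\subsection{Proof of Corollary~\ref{cor:count}}

For each draw, $\Phi$ is Lipschitz for $\varrho_\ell$ once $\ell$ exceeds the $\ell^1$ norms of the $k$ frequencies. So $\dim\Law(Z_t)\le D$, and $\Law(Z_t)$ is singular if $k>D$. Theorem~\ref{thm:singular} gives the first assertion and $k_{\rm id}\le k_{\rm sing}\le\lfloor D\rfloor+1$. If $k$ features identify $P_t$, then feature $k+1$ is almost surely a Borel function of the first $k$. The graph of this function is Lebesgue-null, so $k_{\rm sing}\le k_{\rm id}+1$. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

Theorem~\ref{thm:exact} gives $D=\dim\Law(S_t)\le\dim_H\cS=p$. The map $s\mapsto P_s$ is a continuous injection of a compact set, so $\sigma(S_t)=\sigma(P_t)$. Part 1 follows from Corollary~\ref{cor:count}. If $k<D$, then by \eqref{eq:dimcond} the law of $P_t$ given $Z_t$ has positive dimension with positive probability. It is then not a point mass, which proves part 2. \qed

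\subsection{Proof of Proposition~\ref{prop:entropy}}

We use the standard entropy covering argument. Take two pasts that share their last $n$ symbols, and couple their futures maximally, one step at a time. The futures differ with probability at most $\sum_{j\ge n}Ce^{-\kappa j}$. So the last $n$ symbols place $P_t$ in a closed $\varrho_\ell$-ball of radius $C'e^{-\kappa n}$, at every horizon.

Fix $\epsilon>0$. At most $e^{n(h+\epsilon)}$ words of length $n$ have probability at least $e^{-n(h+\epsilon)}$. By the Shannon--McMillan--Breiman theorem, the last $n$ symbols almost surely form such a word for all large $n$. Hence $\Law(P_t)$ is carried by countably many sets, each of which is covered, for all large $n$, by $e^{n(h+\epsilon)}$ balls of radius $C'e^{-\kappa n}$. Thus $D\le(h+\epsilon)/\kappa$. Let $\epsilon\downarrow0$ and apply Corollary~\ref{cor:count}. \qed

\end{document}
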